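# Zeros of bounded maximal monotone operators via ε-enlargements: an optimal scheme and matching lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an everywhere defined maximal monotone operator $T$, bounded by $M$, with a zero within distance $D$ of the starting point. We count the oracle calls that a deterministic method needs, in the worst case over all dimensions, to find $x$ such that the enlargement $T^\varepsilon(x)$ has an element of norm at most $\delta$. If each call returns one element of $T(y)$, this number is asymptotic to $\log^2(\delta D/\varepsilon)\big/\log\frac{M^2}{M^2-\delta^2}$ as $\delta D/\varepsilon\to\infty$, with $\delta/M$ bounded away from $1$. For $\delta\le M/12$ and $\log(\delta D/\varepsilon)\ge 1$, exact projections onto the enlargements save at most a constant factor. The optimal scheme iterates the transportation formula. In Hilbert space, a version that needs no problem constants converges strongly to the nearest zero whenever $T$ is everywhere defined, bounded on bounded sets and has a zero.

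**Keywords:** maximal monotone operators, enlargement of an operator, transportation formula, oracle complexity, lower bounds.

**AMS Subject Classification:** Primary: 65K05; Secondary: 47H05, 90C60, 90C25.

## 1 Introduction and motivation

Let $T$ be a maximal monotone operator on a real Hilbert space $H$, with graph $G(T)$ and set of zeros $\mathcal S$. For $\varepsilon\ge0$, its *ε-enlargement* [BIS97] is
$$T^\varepsilon(x):=\{s\in H:\ \langle v-s,y-x\rangle\ge-\varepsilon\ \text{ for all }(y,v)\in G(T)\}.$$

Burachik, Sagastizábal and Svaiter [BSS99a] used this set in a conceptual scheme, called (CAS), which combines projections of $0$ onto $T^\varepsilon(x)$, line searches and projections onto halfspaces. Their main convergence result, Theorem 3.7, assumes that $T$ is defined on all of $\mathbb R^N$ and that $\mathcal S\ne\emptyset$. It states that the iterates stop at a zero or converge to one, and gives no rate. Bundle versions appear in [BSS99b] and [Nag13].

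We ask how fast any such method can be, and whether projecting onto $T^\varepsilon(x)$ helps. Accuracy is measured by the test in Step 1 of (CAS), with two independent tolerances as in [MS10].

**Definition 1.1** *A point $x$ is a $(\delta,\varepsilon)$-solution if $\|s\|\le\delta$ for some $s\in T^\varepsilon(x)$.*

*Consider all everywhere defined maximal monotone operators on $\mathbb R^N$, for all $N$, with values of norm at most $M$ and a zero of norm at most $D$. Let $\mathcal C_{\rm pt}$, respectively $\mathcal C_{\rm enl}$, be the least $n$ such that some deterministic method finds a $(\delta,\varepsilon)$-solution of every such operator with at most $n$ calls to*

- *the* point oracle, *which receives $y$ and returns an arbitrary element of $T(y)$; respectively*
- *the* enlargement oracle, *which receives $x$, $p$ and $\eta\ge0$ and returns the projection of $p$ onto $T^\eta(x)$.* □

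Since $T^0=T$, we have $\mathcal C_{\rm enl}\le\mathcal C_{\rm pt}$. Every step of (CAS) can be carried out with the enlargement oracle. For $0<\delta<M$ put
$$L:=\log\frac{\delta D}{\varepsilon},\qquad \Lambda:=\log\frac{M^2}{M^2-\delta^2}.\tag{1}$$

First, we reach the conclusion of [BSS99a, Theorem 3.7] by a scheme that uses only the point oracle. Convergence is strong in Hilbert space, for operators that are bounded on bounded sets, and it comes with a rate (Theorems 3.3 and 3.4).

Second, we prove that the rate is optimal, including its leading constant:
$$\mathcal C_{\rm pt}=(1+o(1))\,L^2/\Lambda\qquad\text{as }L\to\infty,$$
uniformly for $\delta/M$ bounded away from $1$. For fixed $\delta\in(0,M)$, the best $\varepsilon$ attainable with $n$ calls is therefore $\exp\big(-(1+o(1))\sqrt{n\Lambda}\big)$.

Third, for $\delta\le M/12$ and $L\ge1$, we show that $\mathcal C_{\rm enl}$ has the same order as $\mathcal C_{\rm pt}$, namely $(ML/\delta)^2$. Neither (CAS) nor any other deterministic method using its oracle can beat our scheme by more than a constant factor in the worst case.

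Strong convergence of an explicit iteration is not new by itself. It goes back to Bruck [Bru74], and our warm start is his regularized iteration followed by averaging, as in [Bru77]. Averaging alone gives $O(M^2/\delta^2+M^2D^2/\varepsilon^2)$ calls. For convex minimization, bundle methods with two tolerances are analyzed in [LM20].

The closest bounds with logarithmic dependence on the second tolerance come from recursive regularization [AZ18], which was applied to nonsmooth convex functions in [DD18] and to stochastic minimax problems in [CL24]. For Lipschitz operators with a stochastic oracle, the upper bounds carry the third power of a logarithm and the lower bounds the first power; see [FSS+19] and [LK26]. That model differs from ours. We know of no earlier determination of the leading constant of $\mathcal C_{\rm pt}$, and of no earlier lower bound for the enlargement oracle.

Section 2 contains two tools concerning $T^\varepsilon$. The scheme is defined and analyzed in § 3. The lower bounds are proved in § 4, and § 5 has some closing remarks.

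## 2 Two properties of $T^\varepsilon$

Balls $B(x,r)$ are closed. We say that $T$ is *bounded by $M$ on $C$* if $\|v\|\le M$ for all $v\in T(C)$. The normal cone to $V$ is $N_V$. The following facts are known.

- **(F1)** *Transportation formula* [BSS99a, Theorem 2.3]. Let $v^i\in T^{\varepsilon_i}(x^i)$, and let $\hat x=\sum\alpha_ix^i$, $\hat v=\sum\alpha_iv^i$ be convex combinations. Then $\hat\varepsilon:=\sum\alpha_i(\varepsilon_i+\langle x^i-\hat x,v^i-\hat v\rangle)$ is nonnegative and $\hat v\in T^{\hat\varepsilon}(\hat x)$.
- **(F2)** If $s\in T^\varepsilon(x)$, then $s$ lies in the closure of the range of $T$, and $d((x,s),G(T))\le\sqrt{2\varepsilon}$ [BSS99a, Corollary 2.2].
- **(F3)** A monotone operator has a maximal monotone extension whose range lies in the closed convex hull of the original range. A maximal monotone operator with bounded range is everywhere defined [Bre73, Chapter II].
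- **(F4)** If $F$ is continuous and monotone on a nonempty compact convex set $V\subset\mathbb R^d$, then $F+N_V$ is maximal monotone [Roc70], hence onto by (F3).

Let $U:\mathbb R^d\to\mathbb R^N$ be a linear isometry and $T$ a maximal monotone operator on $\mathbb R^d$. Then $UTU^\top$ is the product of a copy of $T$ with a zero operator. Hence it is maximal monotone, and
$$(UTU^\top)^\varepsilon(x)=U\,T^\varepsilon(U^\top x).\tag{2}$$

### 2.1 A transportation identity

The next lemma aggregates an element of the enlargement with one new value of $T$, in the spirit of [Kiw83]. The choice of stepsize cancels the cross term exactly.

**Lemma 2.1** *Let $s\in T^\varepsilon(x)$, $t>0$ and $\alpha\in(0,1)$. Put $t^+:=t/(1+\alpha)$ and $y:=x-t^+s$, take $v\in T(y)$, and define*
$$x^+:=(1-\alpha)x+\alpha y,\quad s^+:=(1-\alpha)s+\alpha v,\quad \varepsilon^+:=(1-\alpha)\big(\varepsilon+\alpha t^+\langle s,s-v\rangle\big).\tag{3}$$
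*Then $\varepsilon^+\ge0$, $s^+\in T^{\varepsilon^+}(x^+)$, and*
$$\|s^+\|^2+\frac{2\varepsilon^+}{t^+}=(1-\alpha^2)\Big(\|s\|^2+\frac{2\varepsilon}{t}\Big)+\alpha^2\|v\|^2.\tag{4}$$

**Proof.** For two points, (F1) gives $\hat\varepsilon=(1-\alpha)\varepsilon+\alpha(1-\alpha)\langle x-y,s-v\rangle=\varepsilon^+$. To get (4), add the equalities
$$\|s^+\|^2=(1-\alpha)^2\|s\|^2+2\alpha(1-\alpha)\langle s,v\rangle+\alpha^2\|v\|^2,$$
$$2\varepsilon^+/t^+=(1-\alpha^2)\,2\varepsilon/t+2\alpha(1-\alpha)\big(\|s\|^2-\langle s,v\rangle\big).\qquad\square$$

### 2.2 Prescribing enlargements

A *triple* is an element $\tau=(y,v,\eta)$ of $\mathbb R^d\times\mathbb R^d\times\mathbb R_+$. Write
$$[\tau,\tilde\tau]:=\langle v-\tilde v,y-\tilde y\rangle+\eta+\tilde\eta.$$
A family of triples is *compatible* if $[\tau,\tilde\tau]\ge0$ for all its members. This is the additivity inequality of [Sva00]. Given a closed convex set $Q$, define
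$$K_{\mathcal F}(x,\varepsilon):=\{s\in Q:\ [(x,s,\varepsilon),\tau]\ge0\ \text{ for all }\tau\in\mathcal F\}.$$

**Lemma 2.2** *Let $\mathcal F$ be a nonempty finite compatible family whose second components lie in $Q$. There is an everywhere defined maximal monotone operator $T$ on $\mathbb R^d\times\mathbb R^{|\mathcal F|}$, with range in $Q\times B(0,1)$, such that*

*(i) $(v,0)\in T^\eta(y,0)$ for each $(y,v,\eta)\in\mathcal F$;*

*(ii) $(s,s')\in T^\varepsilon(x,0)$ implies $s\in K_{\mathcal F}(x,\varepsilon)$.*

*In particular, $K_{\mathcal F}(x,\varepsilon)\ne\emptyset$ for all $x$ and all $\varepsilon\ge0$.*

**Proof.** Let $\{f_\tau\}$ be an orthonormal basis of $\mathbb R^{|\mathcal F|}$. To each $\tau=(y,v,\eta)$ associate the two pairs $\big((y,\pm\eta f_\tau),(v,\pm f_\tau)\big)$. The monotonicity product of two pairs is $[\tau,\tilde\tau]$ if they come from different triples, and $4\eta$ if they come from the same one. So the pairs form a monotone set, which we extend by (F3).

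Applying (F1) to the two pairs of $\tau$, with equal weights, gives (i). For (ii), $s\in Q$ by (F2). Averaging the inequalities that define $T^\varepsilon(x,0)$ over the two pairs of $\tau$ gives $[(x,s,\varepsilon),\tau]\ge0$. □

## 3 A scheme based on transportation

In this section $T$ is defined on all of $H$ and $\mathcal S\neq\emptyset$.

### 3.1 The algorithm

The scheme first builds a coarse triple $(x^0,s^0,\varepsilon_0)$ by averaging. It then applies Lemma 2.1 repeatedly. Each application divides the bound on $\varepsilon$ by $1+\alpha$, while the bound on $\|s\|^2$ grows only by a term of order $\alpha^2$.

**Transportation Scheme (TS):**

Choose $z^0\in H$, positive integers $m,n$, positive numbers $h,\theta,t_0$, and $\alpha\in(0,1)$.

Step 1 **(warm start)**

(1.a) For $i=0,\dots,m-1$, take $w^i\in T(z^i)$ and set $z^{i+1}:=(z^i-hw^i+\theta z^0)/(1+\theta)$.

(1.b) Set $x^0:=\frac1m\sum_{i<m}z^i$, $\ s^0:=\frac1m\sum_{i<m}w^i$ and $\varepsilon_0:=\frac1m\sum_{i<m}\langle w^i,z^i-x^0\rangle$.

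Step 2 **(transportation)** For $k=0,\dots,n-1$:

(2.a) Set $t_{k+1}:=t_k/(1+\alpha)$ and $y^k:=x^k-t_{k+1}s^k$, and take $v^k\in T(y^k)$.

(2.b) Obtain $(x^{k+1},s^{k+1},\varepsilon_{k+1})$ from (3).

Step 3 **(output)** Return $(x^n,s^n,\varepsilon_n)$. □

The scheme makes $m+n$ calls to the point oracle and can be run with a fixed number of stored vectors. By (F1) and Lemma 2.1, $s^k\in T^{\varepsilon_k}(x^k)$ for every $k$. We write $\Psi_k:=\|s^k\|^2+2\varepsilon_k/t_k$.

### 3.2 Convergence analysis

We treat Steps 1 and 2 separately.

**Lemma 3.1** *Let $x^*\in\mathcal S$ with $\|z^0-x^*\|\le D$. Suppose that $T$ is bounded by $M$ on $B(x^*,r)$, where $r^2:=D^2+h^2M^2/\theta$. Then $x^0\in B(x^*,r)$ and*
$$\|s^0\|\le\frac{D+r}{h}\Big(\theta+\frac1m\Big),\qquad \varepsilon_0\le\frac{hM^2}2+(D+r)\|s^0\|,\qquad \|x^0-z^0\|^2\le r^2+\frac{D^2}{\theta m}.$$

**Proof.** Translate so that $z^0=0$. Then $z^i-hw^i=(1+\theta)z^{i+1}$. If $z^i\in B(x^*,r)$, monotonicity gives
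$$\|z^i-x^*\|^2+h^2M^2\ge\|z^{i+1}-x^*+\theta z^{i+1}\|^2\ge\|z^{i+1}-x^*\|^2+2\theta\langle z^{i+1}-x^*,z^{i+1}\rangle.$$
Since $2\langle z-x^*,z\rangle\ge\|z-x^*\|^2+\|z\|^2-D^2$, we obtain
$$(1+\theta)\|z^{i+1}-x^*\|^2+\theta\|z^{i+1}\|^2\le\|z^i-x^*\|^2+\theta r^2.$$
By induction all $z^i$ lie in $B(x^*,r)$, so $\|z^i\|\le D+r$. Summing gives $\theta\sum_{i=1}^m\|z^i\|^2\le D^2+m\theta r^2$, which implies the third estimate.

The first estimate follows from $hms^0=-z^m-\theta\sum_{i=1}^mz^i$. For the second, sum the inequalities $\|z^{i+1}\|^2\le\|z^i\|^2-2h\langle w^i,z^i\rangle+h^2M^2$. This gives $\varepsilon_0+\langle s^0,x^0\rangle\le hM^2/2$. □

**Lemma 3.2** *Let $T$ be bounded by $M$ on $B(x^0,t_0\delta)$, and put*
$$\bar\Psi_k:=(1-\alpha^2)^k\Psi_0+\big(1-(1-\alpha^2)^k\big)M^2.$$
*If $\Psi_0\le\delta^2$ and $\bar\Psi_n\le\delta^2$, then*
$$\|x^n-x^0\|\le t_0\delta,\qquad\|s^n\|\le\delta,\qquad\varepsilon_n\le\tfrac12t_0\delta^2(1+\alpha)^{-n}.$$

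**Proof.** The sequence $\bar\Psi_k$ is monotone, so $\bar\Psi_k\le\delta^2$ for $k\le n$. We claim that $\Psi_k\le\bar\Psi_k$ and $\|x^k-x^0\|\le(t_0-t_k)\delta$.

If this holds for some $k<n$, then $\|s^k\|\le\delta$ and $y^k\in B(x^0,t_0\delta)$. Hence $\|v^k\|\le M$, and (4) gives $\Psi_{k+1}\le\bar\Psi_{k+1}$. Moreover $\|x^{k+1}-x^k\|=\alpha t_{k+1}\|s^k\|\le(t_k-t_{k+1})\delta$. This proves the claim by induction, and the conclusions follow from the case $k=n$. □

When $M$ and $D$ are known, we obtain an explicit count.

**Theorem 3.3** *Suppose that $T$ has a zero in $B(z^0,D)$ and is bounded by $M$ on $B(z^0,4D)$. Let $0<\delta<M$, $L\ge1$ and $\gamma\in(0,1)$. With the parameters (5) below, (TS) returns $s^n\in T^\varepsilon(x^n)$ with $\|s^n\|\le\delta$, and the number of calls is at most*
$$\frac{(L+2\Lambda)^2}{(1-\gamma)\Lambda}+\frac{900M^2}{\gamma^2\delta^2}+2.$$

**Proof.** Put $\Lambda':=(1-\gamma)\Lambda$ and
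$$\begin{gathered}m:=\Big\lceil\Big(\frac{30M}{\gamma\delta}\Big)^2\Big\rceil,\qquad\theta:=\frac1m,\qquad h:=\frac D{M\sqrt m},\qquad t_0:=\frac D\delta,\\ n:=\Big\lceil\frac{(L+2\Lambda)^2}{\Lambda'}\Big\rceil,\qquad a:=\sqrt{\Lambda'/n},\qquad\alpha:=\frac a{1+a}.\end{gathered}\tag{5}$$
Lemma 3.1 applies with $r=\sqrt2D$. It gives $\|s^0\|\le5M/\sqrt m$ and $\varepsilon_0\le13MD/\sqrt m$, whence $\Psi_0\le\gamma\delta^2$. Also $B(x^0,t_0\delta)\subset B(z^0,4D)$.

Bernoulli's inequality gives $M^2-\gamma\delta^2\ge M^2e^{-\gamma\Lambda}$. Since $1-\alpha^2\ge(1+a^2)^{-1}\ge e^{-a^2}$,
$$M^2-\bar\Psi_n=(1-\alpha^2)^n(M^2-\Psi_0)\ge e^{-\Lambda'}M^2e^{-\gamma\Lambda}=M^2-\delta^2.$$
So Lemma 3.2 applies. Finally,
$$n\log(1+\alpha)\ge\frac{na}{1+2a}\ge na-2na^2=\sqrt{n\Lambda'}-2\Lambda'\ge L,$$
and therefore $\varepsilon_n\le\delta De^{-L}=\varepsilon$. □

The next result needs no problem constants, and its rate depends only on the size of $T$ near the limit. Here $\mu\in(0,1/2]$ and $L\ge1$ are free parameters.

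**Theorem 3.4** *Suppose that $T$ is bounded on bounded sets, which is automatic in $\mathbb R^N$. Let $x^*$ be the zero nearest to $z^0$, and let $M_*:=\inf_{r>0}\sup\{\|v\|:v\in T(B(x^*,r))\}$. Run (TS) with*
$$m=\Big\lceil\frac L{\mu^2}\Big\rceil,\quad h=\frac\mu{L^{1/2}},\quad\theta=\frac{\mu^2}{L^{3/4}},\quad t_0=\frac1{\mu L^{1/8}},\quad n=\Big\lceil\frac{L^2}{\mu^2}\Big\rceil,\quad\alpha=e^{L/n}-1.$$
*Along any sequence of runs with $\mu\to0$ and $L\to\infty$, the outputs converge strongly to $x^*$, and*
$$\|s^n\|\le(M_*+o(1))\mu,\qquad\varepsilon_n=o(\mu e^{-L}),\qquad m+n=(1+o(1))L^2/\mu^2.$$

**Proof.** Let $D:=\|z^0-x^*\|$, and let $M$ bound $T$ on $B(x^*,D+1)$. Since $h^2/\theta=L^{-1/4}$, Lemma 3.1 eventually applies, with $r\to D$. As $\theta m\to\infty$, it gives
$$\|s^0\|=O(\mu L^{-1/4}),\qquad\varepsilon_0=O(\mu L^{-1/4}),\qquad\limsup\|x^0-z^0\|\le D.$$
Pass to the limit in $\langle v-s^0,y-x^0\rangle\ge-\varepsilon_0$, for $(y,v)\in G(T)$. By maximality, each weak cluster point of the points $x^0$ is a zero. It lies within distance $D$ of $z^0$, so it equals $x^*$. Weak convergence together with $\limsup\|x^0-z^0\|\le\|x^*-z^0\|$ gives $x^0\to x^*$ strongly.

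Next, $\Psi_0=o(\mu^2)$ and $n\alpha^2=(1+o(1))\mu^2$. Fix $M''>M'>M_*$ and put $\delta:=M''\mu$. Since $t_0\delta\to0$, eventually $T$ is bounded by $M'$ on $B(x^0,t_0\delta)$ and $\Psi_0+n\alpha^2M'^2\le\delta^2$. Lemma 3.2 then gives
$$\|x^n-x^0\|\to0,\qquad\|s^n\|\le M''\mu,\qquad\varepsilon_n\le M''^2L^{-1/8}\mu e^{-L}.$$
As $M''>M_*$ is arbitrary, the proof is complete. □

For example, successive runs with $\mu=1/(j+1)!$ and $L=j$ produce a sequence converging to $x^*$. The total cost of the earlier runs is negligible compared with that of the current one.

## 4 Lower bounds

Let $e_1,\dots,e_d$ be the canonical basis of $\mathbb R^d$ and $H_k:=\operatorname{span}\{e_1,\dots,e_k\}$, with $H_0=\{0\}$. Write $u_{\le k}$ for the projection of $u$ onto $H_k$, and set
$$V:=\{u\in\mathbb R^d_+:\|u\|\le1\},\qquad V_0:=\{u\in V:\|u\|<1\}.$$

Replacing $T$ by $aT(\cdot/c)$ multiplies $M$ and $\delta$ by $a$, $D$ by $c$, and $\varepsilon$ by $ac$. It leaves $L$, $\Lambda$ and both complexities unchanged, so we may normalize $M$ and $D$ freely.

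Both lower bounds use the resisting-oracle technique of [NY83]. The new ingredient is the following operator.

### 4.1 A monotone map with triangular structure

Let $d=Jq$, and split the indices into consecutive blocks $I_1,\dots,I_J$ of size $q$. Fix $A\ge1$ and set
$$\sigma:=(1+A^{-2})^{-1/2},\qquad\kappa:=(10+2A^2)^{-1}.$$
When $J=1$ we take $\sigma:=1$ instead. For $u\in V$ with $\|u_{\le i}\|<1$, $i\in I_j$ and $0\le z\le u_i$, define
$$R_j:=\big(1-\|u_{\le(j-1)q}\|^2\big)^{1/2},\qquad\rho_i(z):=\Big(z^2+\sum_{l\in I_j,\,l<i}u_l^2\Big)^{1/2},\qquad\omega_i(z):=\sigma\big(R_j-\rho_i(z)\big),$$
$$\ell_i(z):=\int_0^z\frac{d\xi}{\omega_i(\xi)},\qquad\beta_i(z):=\kappa^{j-1}R_j\exp\Big(-\sum_{l<i}\ell_l(u_l)-\ell_i(z)\Big),\qquad b_i(u):=\beta_i(u_i).$$
If $\|u_{\le i}\|=1$, put $b_i(u):=0$. Note that $b_i(u)$ depends only on $u_{\le i}$.

For $J=1$, $-\log b_i(u)$ is the length of the coordinate staircase from $0$ to $u_{\le i}$ in the metric $\|dx\|/(1-\|x\|)$. Several blocks are needed only to obtain the sharp constant when $\delta/M$ is not small.

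Since $\rho_i'\le1$ and $\sigma\le1$, we have $\ell_i(u_i)\ge\log\frac{R_j-\rho_i(0)}{R_j-\rho_i(u_i)}$. Telescoping within $I_j$ gives
$$0\le b_i(u)\le R_j-\rho_i(u_i)\le\big(1-\|u_{\le i}\|^2\big)^{1/2}.\tag{6}$$
Hence $b=(b_1,\dots,b_d)$ is continuous on $V$.

**Proposition 4.1** *The map $-b$ is monotone on $V$. More precisely, let $u$ be interior to $V$, and let a dot denote differentiation with respect to $u$ in a direction $w$. For $i\in I_j$ put*
$$\bar W_i^2:=A^2\dot R_j^2+\sum_{l\in I_j,\,l\le i}w_l^2,\qquad\bar E_i:=b_i\Big(\omega_i(u_i)\Big(\frac{\dot b_i}{b_i}\Big)^2+\frac{\bar W_i^2}{\omega_i(u_i)}\Big).$$
*Then, for every $k$,*
$$-2\sum_{i\le k}w_i\dot b_i\ge\bar E_k.\tag{7}$$

**Proof.** Dots on $\beta_i(z)$ and $\omega_i(z)$ are taken at fixed $z$, and primes denote derivatives in $z$. Put $W_i^2:=\bar W_i^2-w_i^2$, $\zeta_i:=\dot\beta_i/\beta_i$ and
$$E_i(z):=\beta_i\big(\omega_i\zeta_i^2+W_i^2/\omega_i\big).$$
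Then $E_1(0)=0$. We show that
$$-2w_i\dot b_i\ge\bar E_i-E_i(0)\qquad\text{and}\qquad E_{i+1}(0)\le\bar E_i.\tag{8}$$
Summing (8) gives (7). Integrating (7) with $k=d$ along segments gives monotonicity in the interior of $V$, and continuity extends it to $V$.

*First inequality.* Omit the index $i$. From $\beta'=-\beta/\omega$ and $\zeta'=\dot\omega/\omega^2$ we get
$$E'=-\beta\Big((1-\omega')\zeta^2-2\zeta\frac{\dot\omega}{\omega}+(1+\omega')\frac{W^2}{\omega^2}\Big).$$
Here $\omega'=-\sigma z/\rho\in[-1,0]$ and $\dot\omega=\sigma\big(\dot R_j-\sum_{l\in I_j,l<i}u_lw_l/\rho\big)$. By Cauchy–Schwarz,
$$\dot\omega^2\le\sigma^2\big(A^{-2}+1-z^2/\rho^2\big)W^2=(1-\omega'^2)W^2.$$
When $J=1$ we have $\dot R_1=0$, so the term $A^{-2}$ is absent and the same bound holds with $\sigma=1$. Thus the quadratic form in $E'$ is nonnegative, and $E(u_i)\le E(0)$.

At $z=u_i$ the chain rule gives $\zeta=\dot b_i/b_i+w_i/\omega$. Hence $E(u_i)=\bar E_i+2w_i\dot b_i$, and the first inequality follows.

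*Second inequality.* If $i$ and $i+1$ belong to the same block, equality holds. Otherwise $i=jq$. Abbreviate $R=R_j$, $R_+=R_{j+1}$, $\rho=\rho_i(u_i)$, $\omega=\omega_i(u_i)$ and $\bar W=\bar W_i$. Let the subscript $+$ on $\beta,\omega,\zeta,W$ refer to the index $i+1$ at $z=0$. Then
$$R_+^2=R^2-\rho^2,\qquad\omega_+=\sigma R_+,\qquad\beta_+=\kappa b_iR_+/R,\qquad W_+=A|\dot R_+|.$$
In particular $\beta_+\omega_+=\kappa b_i\omega(R+\rho)/R\le2\kappa b_i\omega$. Since $|\dot R|\le\bar W$,
$$\frac{|\dot R_+|}{R_+}\le\frac{(R+\rho)\bar W}{R^2-\rho^2}=\frac{\sigma\bar W}\omega,\qquad\frac{|\dot R|}R\le\frac{\sigma\bar W}\omega.$$
Therefore $W_+/\omega_+\le A\bar W/\omega$ and $|\zeta_+|\le|\dot b_i/b_i|+2\bar W/\omega$. It follows that
$$E_{i+1}(0)=\beta_+\omega_+\Big(\zeta_+^2+\frac{W_+^2}{\omega_+^2}\Big)\le2\kappa(5+A^2)\,\bar E_i=\bar E_i.\qquad\square$$

The map $b$ decays slowly on vectors of small norm.

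**Lemma 4.2** *Let $u\in V$ with $\|u\|\le\nu<1$, and put $\Lambda:=-\log(1-\nu^2)$. Then*
$$-\log b_d(u)\le\frac{\sqrt{d\Lambda}}\sigma\Big(1+\frac{\sqrt{\Lambda/J}}{1-\nu}\Big)+\frac\Lambda2+J\log\frac1\kappa.$$
*If $J=1$, then also $-\log b_i(u)\le\sqrt d\,\nu/(1-\nu)$ for every $i$.*

**Proof.** Let $a_j$ be the norm of the $j$-th block of $u$, divided by $R_j$. Then $\prod_j(1-a_j^2)=1-\|u\|^2$, so $a_j\le\nu$ and $\sum_ja_j^2\le\Lambda$. On $I_j$ we have $\omega_i\ge\sigma R_j(1-a_j)$, whence
$$\sum_{i\in I_j}\ell_i(u_i)\le\frac{\sqrt q}\sigma\,\frac{a_j}{1-a_j}\le\frac{\sqrt q}\sigma\Big(a_j+\frac{a_j^2}{1-\nu}\Big).$$
The first of these inequalities gives the assertion for $J=1$. For the general one, sum over $j$, using $\sum_ja_j\le\sqrt{J\Lambda}$ and $R_J\ge e^{-\Lambda/2}$. □

### 4.2 The point oracle

By (F4), the operator $T_0:=(N_V-b)^{-1}$ is maximal monotone and everywhere defined, with range $V$. It has the zero $-b(0)$, whose norm is at most $\sqrt d$ by (6).

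**Lemma 4.3** *Let $n<d$, and consider a deterministic method making $n$ calls to the point oracle in dimension $N=d+n+1$. There are an isometry $U:\mathbb R^d\to\mathbb R^N$ and valid oracle answers for $UT_0U^\top$ such that the output $x$ satisfies $U^\top x\in H_n$.*

**Proof.** We first show that $T_0(y)$ meets $H_k$ whenever $y\in H_{k-1}$ and $k\le d$. By (F4), there is $p\in V\cap H_{k-1}$ such that
$$\langle y+b(p),u-p\rangle\le0\qquad\text{for all }u\in V\cap H_{k-1}.$$
Put $v:=p+(1-\|p\|^2)^{1/2}e_k$. Then $b_i(v)=b_i(p)$ for $i<k$, and $b_i(v)=0$ for $i\ge k$. For every $u\in V$ we therefore have
$$\langle y+b(v),u-v\rangle=\langle y+b(p),u_{\le k-1}-p\rangle\le0,$$
which means that $v\in T_0(y)$.

We now build $U$ column by column. At the $k$-th query $y^k$, choose $Ue_k$ orthogonal to the previous columns and to $y^1,\dots,y^k$. All later columns will also be orthogonal to $y^k$, so $U^\top y^k$ is already determined and lies in $H_{k-1}$. Answer $Uv$ with $v\in T_0(U^\top y^k)\cap H_k$. Once the output is known, choose the remaining columns orthogonal to it and to all queries. □

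**Proposition 4.4** *Fix $\bar\nu,\gamma\in(0,1)$. There is $L_0$, depending only on $\bar\nu$ and $\gamma$, such that $\mathcal C_{\rm pt}\ge(1-\gamma)L^2/\Lambda$ whenever $\delta\le\bar\nu M$ and $L\ge L_0$.*

**Proof.** Let $n:=\mathcal C_{\rm pt}$, which is finite by Theorem 3.3. With $J$ and $A$ to be chosen below, let $d$ be the multiple of $J$ with $n<d\le n+J$. Normalize $M=1$ and $D=\sqrt d$.

By Lemma 4.3 and (2), there are $x\in H_{d-1}$ and $s\in T_0^\varepsilon(x)$ with $\|s\|\le\delta$. By (F2), $s\in V$. Put $\eta:=(1-\delta)/2$ and $u:=s+\eta e_d\in V_0$. Since $(-b(u),u)\in G(T_0)$ and $x_d=0$,
$$\varepsilon\ge\langle u-s,x+b(u)\rangle=\eta\,b_d(u).$$
On the segment from $s$ to $u$ we have $\omega_d\ge\sigma(1-\|u\|^2)/2\ge\sigma\eta/2$. Hence $b_d(u)\ge e^{-2/\sigma}b_d(s)$.

Set $X:=\sqrt{d\Lambda}\ge\delta D$ and $\bar\Lambda:=-\log(1-\bar\nu^2)$. Lemma 4.2 now gives
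$$L\le\log X+\frac X\sigma\Big(1+\frac{\sqrt{\bar\Lambda/J}}{1-\bar\nu}\Big)+C,$$
where $C$ depends only on $J$, $A$ and $\bar\nu$. Choose $A$ and $J$ so large that the coefficient of $X$ is less than $(1-\gamma/2)^{-1/2}$. For large $L$ we then get $X^2\ge(1-\gamma/2)L^2$, so
$$n\ge(1-\gamma/2)L^2/\Lambda-J.$$
Since $\Lambda\le\bar\Lambda$, the result follows. □

### 4.3 The enlargement oracle

A projection onto $T_0^\varepsilon(x)$ might reveal many coordinates at once. We therefore replace $T_0$ by a family of triples in which distant coordinates are masked by nearby ones, and then apply Lemma 2.2.

In this subsection $J=1$. For $u\in V_0$ put
$$g_k(u):=(1-\|u_{\le k}\|)\,b_k(u),\qquad c_k(u):=g_k(u)+\sum_{i\le k}u_ib_i(u),\qquad g_0=c_0:=1.$$

**Lemma 4.5** *For $u,\tilde u\in V_0$ and $1\le k\le d$, we have $c_k(u)\le c_{k-1}(u)$ and*
$$S_k:=\sum_{i\le k}(u_i-\tilde u_i)\big(b_i(\tilde u)-b_i(u)\big)\ge g_k(u)+g_k(\tilde u)-4b_k(\tilde u).\tag{9}$$

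**Proof.** On $[0,u_k]$ we have $(\beta_k\omega_k)'\le-\beta_k\le-b_k(u)$. Integration gives $g_{k-1}-g_k\ge u_kb_k$, which is the first assertion.

For (9) we may assume, by continuity, that $u$ and $\tilde u$ are interior to $V$. Parametrize the segment between them by $[0,1]$, and let dots denote total derivatives along it. Along the segment, let $\omega$ be the function $1-\|(\cdot)_{\le k}\|$, and put $g:=b_k\omega$ and $\phi:=\frac12\log(b_k/\omega)$. Since $|\dot\omega|\le\bar W_k$, inequality (7) gives
$$S_k\ge\int_0^1\frac g2\Big(\frac{\dot b_k^2}{b_k^2}+\frac{\dot\omega^2}{\omega^2}\Big)=\int_0^1\Big(\frac{\dot g^2}{4g}+g\dot\phi^2\Big).$$
For $0<c\le1$, the last integrand is at least the squared speed of the plane curve $\sqrt g\,(\cos c\phi,\sin c\phi)$. So $S_k$ is at least the squared distance between the endpoints of this curve. With $\Delta:=|\phi(u)-\phi(\tilde u)|$, this reads
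$$S_k\ge g(u)+g(\tilde u)-2\sqrt{g(u)g(\tilde u)}\,\cos c\Delta.$$
If $\Delta\ge\pi/2$, choose $c\Delta=\pi/2$. Otherwise take $c=1$, and use
$$\sqrt{g(u)g(\tilde u)}=b_k(\tilde u)\,\omega(u)\,e^{\phi(u)-\phi(\tilde u)}\le b_k(\tilde u)e^\Delta$$
together with $e^\Delta\cos\Delta\le e^{\pi/4}/\sqrt2<2$. □

Let $Q:=\{s\in\mathbb R^d_+:\|s\|\le5\}$ and $\mathbf 1:=(1,\dots,1)=b(0)$. Define the triples
$$\tau_*:=(-\mathbf 1,0,0),\qquad\tau_{u,k}:=\big(-b(u)_{\le k},\ u_{\le k}+4e_k,\ 4b_k(u)-g_k(u)\big).$$
Expanding the bracket gives
$$[(x,s,\varepsilon),\tau_{u,k}]=\varepsilon+\langle x,s\rangle-\langle x,u_{\le k}+4e_k\rangle+\langle b(u)_{\le k},s\rangle-c_k(u).\tag{10}$$
Let $\Gamma$ be the intersection of $V_0$ with a cubic grid through $0$, whose mesh is fixed below. Let $\mathcal F_0$ consist of $\tau_*$ and all $\tau_{u,k}$ with $u\in\Gamma$ and $1\le k\le d$.

**Lemma 4.6** *The family $\mathcal F_0$ is compatible. Moreover, let $\mathcal F$ be obtained from $\mathcal F_0$ by adding triples whose first two components lie in $H_k$. If $x\in H_{k-1}$ and $s\in K_{\mathcal F}(x,\varepsilon)$, then $s_{\le k}\in K_{\mathcal F}(x,\varepsilon)$.*

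**Proof.** By (10), $[\tau_*,\tau_{u,k}]\ge4-c_k(u)\ge3$. For $j\le k$, Lemma 4.5 gives
$$\begin{aligned}[\tau_{u,j},\tau_{\tilde u,k}]&\ge-c_j(u)-c_k(\tilde u)+\sum_{i\le j}\big(b_i(u)\tilde u_i+b_i(\tilde u)u_i\big)+4b_j(\tilde u)\\&\ge S_j-g_j(u)-g_j(\tilde u)+4b_j(\tilde u)\ \ge\ 0.\end{aligned}$$

For the second assertion, note that $s_{\le k}\in Q$. Replacing $s$ by $s_{\le k}$ does not change the bracket with an added triple, or with $\tau_{u,j}$ for $j\le k$. For $j>k$, and for $\tau_*$, formula (10) gives
$$[(x,s_{\le k},\varepsilon),\tau_{u,j}]=[(x,s,\varepsilon),\tau_{u,k}]+c_k(u)-c_j(u)\ge0,$$
$$[(x,s_{\le k},\varepsilon),\tau_*]=[(x,s,\varepsilon),\tau_{0,k}]+1\ge0.\qquad\square$$

**Proposition 4.7** *If $\delta\le M/12$ and $L\ge1$, then $\mathcal C_{\rm enl}+1\ge\big(ML/(21\delta)\big)^2$.*

**Proof.** Put $n:=\mathcal C_{\rm enl}$ and $d:=n+1$. Normalize $M=6$ and $D=\sqrt d$, so that $\delta\le1/2$. Run an optimal method in dimension $N:=d+|\mathcal F_0|+3n+1$.

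*The answers.* At the $k$-th query $(x^k,p^k,\eta_k)$, choose the column $Ue_k$ orthogonal to the previous columns and to all vectors queried so far. Later columns will satisfy the same requirement. As in Lemma 4.3, this determines $\bar x^k:=U^\top x^k$ and $\bar p^k:=U^\top p^k$, and both lie in $H_{k-1}$.

Let $s^k$ be the projection of $\bar p^k$ onto the closed convex set $K_k:=K_{\mathcal F_{k-1}}(\bar x^k,\eta_k)$. Answer $Us^k$, and append $(\bar x^k,s^k,\eta_k)$ to $\mathcal F_{k-1}$ to form $\mathcal F_k$.

This procedure is well defined, by induction. The set $K_k$ is nonempty by Lemma 2.2. It is stable under $s\mapsto s_{\le k}$ by Lemma 4.6, so $s^k\in H_k$. The family $\mathcal F_k$ is compatible by the definition of $K_k$.

*Consistency.* Let $T_1$ be given by Lemma 2.2 for $\mathcal F_n$. Complete $U$ to an isometry on $\mathbb R^d\times\mathbb R^{|\mathcal F_n|}$, with the new columns orthogonal to all queried vectors and to the output. The operator $UT_1U^\top$ is bounded by $\sqrt{26}<6$, and $\tau_*$ provides a zero of norm $\sqrt d$.

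By Lemma 2.2, the set $T_1^{\eta_k}(\bar x^k,0)$ contains $(s^k,0)$, and each of its elements has first component in $K_k$. So $(s^k,0)$ is the projection of $(\bar p^k,0)$ onto this set. By (2), all the answers were exact.

*The output.* Since the method succeeds, Lemma 2.2(ii) yields $x\in H_{d-1}$ and $s\in K_{\mathcal F_0}(x,\varepsilon)$ with $\|s\|\le\delta$. By (10) with $k=d$,
$$\varepsilon\ge g_d(u)+\langle x+b(u),u-s\rangle\qquad\text{for all }u\in\Gamma.$$
Write $s$ as a convex combination of the vertices of a grid cell of $\mathbb R^d_+$ containing it, and average these inequalities. The terms involving $x$ cancel. The map $b$ is bounded, and $g_d$ is positive and continuous on $V\cap B(0,3/4)$. Hence a sufficiently fine mesh, depending only on $d$, ensures that
$$\varepsilon\ge\tfrac12g_d(s)\ge\tfrac14e^{-2\delta\sqrt d},$$
where the last step uses Lemma 4.2. With $X:=\delta\sqrt d/M$, we conclude that $e^L\le24Xe^{12X}\le e^{21X}$. Thus $L\le21X$, as claimed. □

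### 4.4 The main result

We can now combine the upper and lower bounds.

**Theorem 4.8** *Let $\mathcal C_{\rm pt}$ and $\mathcal C_{\rm enl}$ be as in Definition 1.1, and let $L$ and $\Lambda$ be given by (1).*

*(i) For each $\bar\nu\in(0,1)$, uniformly in $0<\delta/M\le\bar\nu$,*
$$\lim_{L\to\infty}\frac{\mathcal C_{\rm pt}}{L^2/\Lambda}=1,$$
*and (TS) attains this limit.*

*(ii) There is an absolute constant $C$ such that, for $\delta\le M/12$ and $L\ge1$,*
$$\frac1{441}\Big(\frac{ML}\delta\Big)^2-1\le\mathcal C_{\rm enl}\le\mathcal C_{\rm pt}\le C\Big(\frac{ML}\delta\Big)^2.$$

**Proof.** Note that $\delta^2/M^2\le\Lambda\le\delta^2/(M^2-\delta^2)$. For (i), use Theorem 3.3 with $\gamma=L^{-1/2}$ and Proposition 4.4. For (ii), use Theorem 3.3 with $\gamma=1/2$ and Proposition 4.7. □

The same construction gives the sharp rate for a criterion that does not involve enlargements.

**Corollary 4.9** *Fix $M,D>0$. Over the operators of Definition 1.1, the best worst-case value of $d((x,0),G(T))$ that a deterministic method can reach with $n$ calls to the point oracle is*
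$$(1+o(1))\,\frac{M\log n}{2\sqrt n}\qquad\text{as }n\to\infty.$$

**Proof.** Put $\delta:=cM\log n/(2\sqrt n)$, with $c>0$ fixed.

If $c>1$, take $\varepsilon=1/n$. Then $L^2/\Lambda\sim n/c^2$, so $n$ calls eventually suffice to find a $(\delta,\varepsilon)$-solution. By (F2), the distance is at most $\delta+\sqrt{2/n}=(1+o(1))\delta$.

If $c<1$, apply Lemma 4.3 with $J=1$ and $d=n+\lceil n/\log n\rceil$ to the rescaled operator $T=MU\,T_0(\sqrt d\,U^\top\cdot/D)$. Suppose that $(y,v)\in G(T)$ lies within distance $\delta$ of $(x,0)$. Then $u:=U^\top v/M$ has norm at most $\delta/M<1$, so $N_V(u)\subset-\mathbb R^d_+$. Consequently $\sqrt d\,(U^\top y)_i\le-Db_i(u)$ for all $i$, whereas $(U^\top x)_i=0$ for $i>n$. Lemma 4.2 gives
$$\delta\ge\|x-y\|\ge D\sqrt{1-n/d}\ \exp\Big(-\frac{\sqrt d\,\delta}{M-\delta}\Big)=n^{-c/2+o(1)}.$$
For large $n$ this contradicts $\delta=n^{-1/2+o(1)}$. □

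## 5 Concluding remarks

The transportation formula was introduced in [BSS99a] as a way to compute elements of $T^\varepsilon(x)$. Theorem 4.8 shows that, applied to two points at a time after a short warm start, it already gives an asymptotically optimal method for the point oracle. Exact projections onto the enlargements cannot improve the order of this cost.

The results have some limits. The lower bounds concern deterministic methods and require large dimension. For the enlargement oracle we determined the order of the complexity, but not its leading constant. Finally, unlike (CAS), our scheme is not designed to be Fejér-monotone, and its rates concern the triple $(x,s,\varepsilon)$ rather than the distance to $\mathcal S$.

## References

[AZ18] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *Advances in Neural Information Processing Systems*, 31, 2018.

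[Bre73] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.

[Bru74] R.E. Bruck. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.*, 48:114–126, 1974.

[Bru77] R.E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *J. Math. Anal. Appl.*, 61:159–164, 1977.

[BIS97] R.S. Burachik, A.N. Iusem and B.F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Analysis*, 5:159–180, 1997.

[BSS99a] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, 25–43. Kluwer, 1999.

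[BSS99b] R.S. Burachik, C.A. Sagastizábal and B.F. Svaiter. Bundle methods for maximal monotone operators. In *Ill-posed Variational Problems and Regularization Techniques*, 49–64. Springer, 1999.

[CL24] L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *Journal of Machine Learning Research*, 25(387):1–44, 2024.

[DD18] D. Davis and D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.

[FSS+19] D.J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *Conference on Learning Theory*, 1319–1345, 2019.

[Kiw83] K.C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. *Mathematical Programming*, 27:320–341, 1983.

[LK26] S. Lee and D. Kim. Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631, 2026.

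[LM20] J. Liang and R.D.C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. arXiv:2003.11457, 2020.

[MS10] R.D.C. Monteiro and B.F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20:2755–2787, 2010.

[Nag13] L. Nagesseur. A bundle method using two polyhedral approximations of the ε-enlargement of a maximal monotone operator. arXiv:1305.5810, 2013.

[NY83] A.S. Nemirovski and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[Roc70] R.T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.*, 149:75–88, 1970.

[Sva00] B.F. Svaiter. A family of enlargements of maximal monotone operators. *Set-Valued Analysis*, 8:311–328, 2000.
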